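# Agnostic Reinforcement Learning with Fewer Samples than States

Claude

*Autonomous unpublished manuscript*

## Abstract

Krishnamurthy, Li and Sekhari showed that agnostic policy learning in Block MDPs has a cost independent of the number of states when a local simulator is combined with exploratory resets, and that neither resource achieves this alone. We ask how fast the cost must grow under the weaker forms of access. Consider MDPs with $N$ states per layer, a bounded number of actions and bounded pushforward coverability, and policy classes with $\log|\Pi|\le D\le N$. Up to factors $N^{o(1)}\mathrm{poly}(H/\varepsilon)$, we prove:

1. Online interaction costs $N^{2/3}D^{1/3}$ samples. Exploratory resets do not improve this rate.
2. A local simulator lowers the cost to $N^{2/3}+D$. A generative model does not lower it further.
3. Offline data costs $N$, and hybrid resets cost $D$.

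The upper bounds assume neither latent states nor low rank. They rest on a *splicing lemma*: switching among a few policies during the last few steps reproduces occupancy measures to accuracy $1/\mathrm{poly}(N)$ at cost $N^{o(1)}$.

## 1 Introduction

In agnostic policy learning, an agent must match the best member of a policy class $\Pi$ in an unknown Markov decision process (MDP). It has no value function class, no model class, and no promise that $\Pi$ contains an optimal policy. Krishnamurthy, Li and Sekhari [KLS25] compared six forms of environment access for this task. For Block MDPs with good coverage, they showed that *hybrid resets* remove all dependence on the number of states, whereas the five weaker models cannot.

This leaves the weaker models looking alike. With $N$ states per layer, tabular methods cost about $N$ samples. The lower bound proofs of [KLS25] give about $N^{1/8}$ for a generative model and $N^{1/4}$ for resets. We study the following question.

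> *When the number of states cannot be ignored, must the learner pay for all of them, and does the price depend on the form of access?*

We answer it for all six models. Our setting is pushforward coverable MDPs, the class for which [KLS25] prove that small policy emulators exist. Table 1 gives the rates.

| Access | Sample complexity | Upper bound | Lower bound |
|---|---|---|---|
| Offline data | $N$ | Prop. 5 | Prop. 5 |
| Online, or $\mu$-resets | $N^{2/3}D^{1/3}$ | Thm. 1 | Thm. 2 |
| Local simulator, or generative model | $N^{2/3}+D$ | Thm. 3 | Thm. 4, Prop. 5 |
| Hybrid resets | $D$ | Thm. 3 | Prop. 5 |

**Table 1.** Minimax rates for $\log|\Pi|\le D$ and $\log^4N\le D\le N$, up to factors $N^{o(1)}\mathrm{poly}(H/\varepsilon)$. The number of actions $A\ge8$ and the coverage parameter $C\ge3$ are fixed.

Three conclusions follow.

1. **Learning is possible before most states have been seen.** If $D\le N^{1-\Omega(1)}$, an online learner can evaluate every policy in $\Pi$ after visiting a vanishing fraction of the states. The transition matrices may have full rank.
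2. **The six models form four levels.** At $D=\sqrt N$, the exponents of $N$ are $1$, $5/6$, $2/3$ and $1/2$. A simulator makes the costs of the state space and of the policy class add. Without one, they interact.
3. **Two apparent upgrades give no polynomial speedup in the worst case.** These are adding a reset distribution to online access, and replacing a local simulator by a global one.

**Paper Outline.** Section 2 gives definitions and Section 3 states the results. Section 4 explains the hard instances. Sections 5 and 6 describe the algorithms, and Section 7 discusses limitations. Related work and the remaining proofs are in the appendices.

## 2 Preliminaries

### 2.1 Markov Decision Process

An MDP has known layers $\mathcal X_1,\dots,\mathcal X_H$ of size at most $N$, $A\ge2$ actions, transition kernel $P$, mean reward $R$ and initial distribution $d_1$. Rewards are nonnegative and sum to at most one along any trajectory.

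Policies are Markov and may be randomized. We write $V^\pi(x)$ and $Q^\pi(x,a)$ for their value functions, $V^\pi=\mathbb E_{d_1}V^\pi(x)$, and $d_h^\pi$ for the law of $x_h$. We abbreviate $f(x,\pi)=\sum_a\pi(a\mid x)f(x,a)$. For a signed measure $e$ on one layer, set
$$eP^\pi=\sum_{x,a}e(x)\,\pi(a\mid x)\,P(\cdot\mid x,a).$$

Our only structural assumption is the following [XJ21, MFR24, KLS25].

**Assumption 1 (Pushforward coverability).** There are distributions $\mu_h$ on $\mathcal X_h$ with $d_1\le C\mu_1$ and $P(\cdot\mid x,a)\le C\mu_{h+1}$ for all $x\in\mathcal X_h$, all $a$ and all $h<H$.

In a *Block MDP*, each layer is partitioned into hidden latent states. Rewards and transitions depend on $x$ only through its latent state, and each latent state emits from a fixed distribution on its block. With $S$ latent states per layer, Assumption 1 holds with $C=S$.

### 2.2 Interaction Models and Sample Complexity

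We use the models of [KLS25].

- **Online.** The learner runs episodes from $d_1$.
- **$\mu$-resets.** It may also start an episode at a fresh draw from any $\mu_h$.
- **Local simulator.** It runs online episodes and may restart from any state already seen.
- **Generative model.** It runs online episodes and may start from any state it names.
- **Hybrid resets.** It has both $\mu$-resets and a local simulator.
- **Offline.** It only receives, for each $h$, independent tuples $(x,a,r,x')$ with $x\sim\mu_h$ and $a$ uniform.

Whenever $\mu$ is provided, it satisfies Assumption 1 and is available through samples only. A sample is a partial trajectory or an offline tuple. A policy $\widehat\pi$ is *$\varepsilon$-optimal* if $V^{\widehat\pi}\ge\max_{\pi\in\Pi}V^\pi-\varepsilon$. Throughout, $\varepsilon\in(0,1)$, $\log|\Pi|\le D$ and $1\le D\le N$. Our lower bounds allow randomized learners that return policies outside $\Pi$.

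### 2.3 Closeness Testing

Let $p_+,p_-$ be distributions on $N$ points. By [DGK+21, Theorem 1.2], one can distinguish $p_+=p_-$ from $\|p_+-p_-\|_1\ge\gamma$, with error probability $e^{-\iota}$, using
$$O\big(N^{2/3}\iota^{1/3}\gamma^{-4/3}+(\sqrt{N\iota}+\iota)\gamma^{-2}\big)$$
samples. We need a slightly robust version.

**Lemma 1.** For $\gamma\in(0,1)$ and $\iota\ge1$, there is a test using $m=\Theta(\gamma^{-2}(N^{2/3}\iota^{1/3}+\iota))$ samples from each distribution with the following guarantee. Except with probability $e^{-\iota}$, it accepts if $\|p_+-p_-\|_1\le1/(Nm)$ and rejects if $\|p_+-p_-\|_1\ge\gamma$.

*Proof.* Mix each distribution equally with the uniform distribution. Run the cited test with parameters $\gamma/2$ and $\iota+1$. If $\|p_+-p_-\|_1\le1/(Nm)$, the mixtures have pointwise ratio at most $1+1/m$. The rejection probability is then at most $(1+1/m)^m\le e$ times its value for identical inputs. ∎

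## 3 Technical Overview of Results

The upper bounds involve an arbitrary constant $\zeta\in(0,1)$. The notation $O_{\zeta,A,C}$ hides a factor that is exponential in a polynomial of $C$ and $A^{1/\zeta}$. Every $\mathrm{poly}(\cdot)$ has absolute degree.

### 3.1 Question 1: Must an online learner visit most states?

**▶ Result 1: Sublinear online learning, with no further gain from resets**

**Theorem 1.** Under Assumption 1, Algorithm 1 uses
$$O_{\zeta,A,C}\big(H^5\varepsilon^{-2}(NH/\varepsilon)^{\zeta}\cdot N^{2/3}D^{1/3}\big)$$
online episodes. With probability at least $9/10$, it estimates $V^\pi$ within $\varepsilon/2$ for all $\pi\in\Pi$, and hence returns an $\varepsilon$-optimal policy.

Simultaneous evaluation is the guarantee for which [KLS25] introduce policy emulators. The next theorem shows that both exponents are optimal, even if resets are available and only one good policy is required.

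**Theorem 2.** Let $N$ be large and $\log^4N\le D\le N$. There are a class $\Pi$ with $\log|\Pi|\le D$ and a family of Block MDPs with reset distributions, having $17$ latent states per layer, $A=8$, $C=2$ and $H=O(\log N)$, for which the following holds. Any learner with $\mu$-resets that is $1/8$-optimal with probability $2/3$ on every instance needs at least $N^{2/3}D^{1/3}/\log^3N$ samples.

### 3.2 Question 2: What does a simulator buy?

**▶ Result 2: The two costs become additive**

**Theorem 3.** Under Assumption 1, the guarantee of Theorem 1 can be achieved with

- (a) $O_{\zeta,A,C}\big(\mathrm{poly}(H/\varepsilon)\,N^\zeta\,(N^{2/3}+D)\big)$ samples from a local simulator, or
- (b) $D\cdot\mathrm{poly}(C,A,H,1/\varepsilon)$ samples from hybrid resets.

Part (b) is a step in the proof of (a). It removes the Block MDP assumption from [KLS25, Theorem 4].

**Theorem 4.** Let $N$ be large. There are a class $\Pi$ with $|\Pi|\le N$ and a family of Block MDPs, having three latent states per layer, $A=C=2$ and $H=O(\log N)$, for which the following holds. Any learner with a generative model that is $1/8$-optimal with probability $2/3$ on every instance needs at least $N^{2/3}/\log^7N$ samples. The class contains an optimal policy for every instance.

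**▶ Result 3: The two ends of the hierarchy**

**Proposition 5.**

- (a) Under Assumption 1, $\widetilde O(N)\cdot\mathrm{poly}(C,A,H,1/\varepsilon)$ offline samples suffice to return an $\varepsilon$-optimal policy, possibly outside $\Pi$.
- (b) For $\varepsilon=1/8$, $\Omega(N)$ offline samples are necessary, even with $|\Pi|=A=2$, $C=3$ and $H=O(\log N)$.
- (c) For $\varepsilon=1/8$ and large $D$, every model requires $\Omega(D)$ samples.

Parts (a) and (c) are standard and are included to complete the table.

## 4 Main Ideas for Lower Bounds

**Masked Emissions.** The combination locks of [SDM+21, KLS25] are hard as long as no observation repeats, so their analysis cannot pass $\sqrt N$ samples. We add a *mask*: a rarely entered latent state whose observations repeat often.

Ignoring logarithms, $n$ samples contain $n^2/N$ informative repeats, while the number of mask repeats fluctuates by $\sqrt n$. The repeats therefore carry about $n^3/N^2$ nats. This is the classical hard pair for closeness testing [BFR+00, Val11, DK16]. Our task is to keep it hard under resets and adaptive queries.

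**Construction for Theorem 2.** Each state outside the mask has a hidden sign. The correct action preserves the sign, and other actions randomize it. Online episodes start positive. Resets start with a uniform sign, so their rewards are uninformative, as with the distractor states of [KLS25].

We divide each layer into many cells and give each cell its own correct action. The learner must then acquire about $D$ nats before rewards become useful, which forces $n^3/N^2\gtrsim D$.

**Construction for Theorem 4.** Suppose the good state of a lock emits $g$ observations. A generative model finds one in $N/g$ guesses, and a closeness test recognizes the good state from $g^{2/3}$ samples. Balancing these attacks with one value of $g$ suggests only $N^{2/5}$.

We instead halve $g$ at every layer. Late in the lock, good observations are rare. They are also reached so seldom that the mask still hides their repeats.

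## 5 Algorithm and Main Results for Online Access

### 5.1 Certificates

Let $g_1=d_1,g_2,\dots,g_H$ be signed measures on the successive layers. Substituting the Bellman equation and telescoping gives
$$\sum_{h=1}^H\langle g_h,R(\cdot,\pi)\rangle-V^\pi=\sum_{h=1}^{H-1}\langle g_{h+1}-g_hP^\pi,\;V^\pi(\cdot)\rangle. \tag{1}$$
We can therefore evaluate $\pi$ without running it, provided we can verify $g_{h+1}\approx g_hP^\pi$ in $\ell_1$. If each $g_h$ is a signed sum of distributions that we can sample, this is a closeness test.

The difficulty is that Lemma 1 promises acceptance only when the mismatch is $1/\mathrm{poly}(N)$. Tolerating a constant mismatch takes $\Omega(N/\log N)$ samples [VV11]. Pushforward coverable MDPs are approximately low-rank [AFJ+24], but the rank grows polynomially with the inverse accuracy. At accuracy $1/\mathrm{poly}(N)$, this would erase the savings. We need a much more efficient approximation.

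### 5.2 The Splicing Lemma

For a signed measure $e$ on the support of $\mu_h$, let $\|e\|_h^2=\sum_xe(x)^2/\mu_h(x)$. By Cauchy–Schwarz, $\|e\|_1\le\|e\|_h$. Only the analysis uses this norm.

**Lemma 2 (Compactness).** Let $\rho\in(0,1)$. Any subset of $\{eP^\pi:\|e\|_h\le1,\ \pi\text{ a policy}\}$ whose points are more than $\rho$ apart in $\|\cdot\|_{h+1}$ has size at most
$$J=\Big\lceil\big(1+4\sqrt{AC}/\rho\big)^{16AC/\rho^2}\Big\rceil .$$

*Proof.* Give signed measures $u$ on state-action pairs the squared norm $\sum_{x,a}u(x,a)^2/\mu_h(x)$. The measure $u(x,a)=e(x)\pi(a\mid x)$ has norm at most $\|e\|_h$. The map $u\mapsto\sum_{x,a}u(x,a)P(\cdot\mid x,a)$ has squared Hilbert–Schmidt norm
$$\sum_{x,a}\mu_h(x)\sum_{x'}\frac{P(x'\mid x,a)^2}{\mu_{h+1}(x')}\le AC .$$
Hence at most $16AC/\rho^2$ singular values exceed $\rho/4$.

Projecting onto the corresponding singular vectors moves each point of the subset by at most $\rho/4$. The projections are more than $\rho/2$ apart and lie in a ball of radius $\sqrt{AC}$. Comparing volumes gives the bound. ∎

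The lemma is scale invariant, so it applies to approximation errors as well as to occupancies. We use it $k$ times. The accuracy improves geometrically in $k$, while the number of policies grows only linearly.

**Lemma 3 (Splicing).** Let $\sigma_1,\sigma_2,\dots\le C\mu_j$ be distributions on layer $j\le H-k$, and let $\pi_1,\pi_2,\dots$ be policies. For all but at most $kJ$ indices $t$, the $k$-step distribution $\sigma_tP^{\pi_t}\cdots P^{\pi_t}$ is within $\sqrt C\rho^k$ in $\ell_1$ of a signed sum of fewer than $2^k$ distributions of the form
$$\sigma_sP^{\pi_{i_1}}\cdots P^{\pi_{i_k}},\qquad s<t,\quad i_1,\dots,i_k\le t. \tag{2}$$
Here a signed sum has coefficients $\pm1$ and may repeat terms.

*Proof.* Keep dictionaries $\mathcal N_1,\dots,\mathcal N_k$, initially empty, and process the indices in order. For index $t$, set $e_0=\sigma_t$, so that $\|e_0\|_j\le\sqrt C$. For $\ell=1,\dots,k$, let $v=e_{\ell-1}P^{\pi_t}$ and proceed as follows.

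- If some $w\in\mathcal N_\ell$ has $\|v-w\|_{j+\ell}\le\sqrt C\rho^\ell$, set $e_\ell=v-w$.
- Otherwise add $v$ to $\mathcal N_\ell$, call $t$ *exceptional*, and move to index $t+1$.

Whenever $e_\ell$ is defined, its norm is at most $\sqrt C\rho^\ell$. After division by $\sqrt C\rho^{\ell-1}$, the dictionary $\mathcal N_\ell$ is therefore a set to which Lemma 2 applies. So there are at most $kJ$ exceptional indices.

We claim that $e_\ell$ equals $\sigma_t(P^{\pi_t})^\ell$ plus a signed sum of $2^\ell-1$ terms of the form (2) with $\ell$ steps. This is clear for $\ell=0$.

Given the claim for $\ell-1$, the vector $v$ equals $\sigma_t(P^{\pi_t})^\ell$ plus $2^{\ell-1}-1$ such terms. The vector $w$ was the $v$ of an earlier index. It thus consists of $2^{\ell-1}$ terms, all of whose indices are below $t$. Subtracting proves the claim.

For a nonexceptional $t$, take $\ell=k$. ∎

The policies in (2) switch only during the last $k$ steps. All of them can be simulated from episodes that take uniformly random actions during those steps. The learner therefore does not need to know the dictionaries.

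### 5.3 Algorithm Overview

Let $\Lambda=NH/\varepsilon$, and let $\xi$ be a sufficiently small absolute multiple of $\zeta$. Set
$$k=\Big\lceil\frac{\xi\log\Lambda}{\log(2A)}\Big\rceil,\qquad \rho=(2A)^{-20/\xi},\qquad \eta=\sqrt C\rho^k. \tag{3}$$
Then $(2A)^k\le2A\Lambda^\xi$ and $\eta\le\sqrt C\Lambda^{-20}$, while $J$ depends only on $\zeta,A,C$.

The algorithm keeps a *pool* of policies. A *layer-$h$ splice* for $\pi$ follows one pool member before layer $h-k$. At each layer from $\max\{1,h-k\}$ to $h-1$, it follows $\pi$ or some pool member.

A *candidate* $g_h$ is a signed sum of at most $2^k$ layer-$h$ occupancies of such splices, with signs summing to one. Necessarily $g_1=d_1$. The difference of consecutive candidates has equally many positive and negative terms, so
$$g_hP^\pi-g_{h+1}=b\,(p_+-p_-),\qquad 1\le b\le2^k, \tag{4}$$
where $p_+$ and $p_-$ are the averages of the positive and negative terms.

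> **Algorithm 1 (Splice and Test).** Start with one arbitrary policy in the pool. Set $\gamma=\varepsilon/(4H2^k)$. Repeat for at most $T=HkJ+1$ rounds:
>
> 1. For each pool member and each $h\le H$, collect $2^{k+1}$ fresh datasets of $n$ episodes. Follow that member before layer $h-k$, and then act uniformly through layer $h$.
> 2. For every $\pi\in\Pi$ and every pair of consecutive candidates, apply Lemma 1 to (4) with distance $\gamma$. Obtain its inputs from these datasets by rejection sampling.
> 3. Call $\pi$ *certified* if some sequence $g_1,\dots,g_H$ passes all its $H-1$ tests. In that case, let $\widehat V^\pi$ be the empirical value of $\sum_h\langle g_h,R(\cdot,\pi)\rangle$.
> 4. If every policy is certified, return a maximizer of $\widehat V^\pi$. Otherwise add one uncertified policy to the pool.

Appendix C.1 specifies $n$ and proves Theorem 1.

## 6 Algorithm and Main Results for Local Simulators

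The factor $D^{1/3}$ in Theorem 1 arises because closeness tests must succeed for every $\pi\in\Pi$ at once. A simulator allows a first stage that runs closeness tests without using $\Pi$, followed by a second stage that uses $\Pi$ without closeness tests.

Call distributions $\nu_1,\dots,\nu_H$ a *$(B,\beta)$-cover* if $\|(d_h^\pi-B\nu_h)_+\|_1\le\beta$ for every $h$ and every policy $\pi$.

**Lemma 4 (Exploration).** Use the parameters (3), and let $B=(2A)^kkJ$. Let $\beta\in(0,1)$ satisfy $\gamma:=\beta/(2HAB)\ge\Lambda^{-7}$. With probability at least $19/20$, a local simulator can construct samplers for a $(B,\beta)$-cover using $O_{\zeta,A,C}(\mathrm{poly}(H/\beta)\,\Lambda^{O(\xi)}N^{2/3})$ samples. Each later draw from the cover costs one sample.

The exploration stage stores a state-action pair only if its distribution of outcomes, $k$ uniform steps later, cannot be matched by stored pairs. Lemma 3 limits the number stored.

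**Lemma 5 (Evaluation).** Given $B\ge1$, set
$$\tau=\frac{\varepsilon}{24HA^2B},\qquad K=1+\Big\lceil\frac{5CH^2}{\tau^2}\Big\rceil,\qquad \beta=\frac{\varepsilon}{24HK}.$$
With a local simulator and samples from a $(B,\beta)$-cover, $D\cdot\mathrm{poly}(B,C,A,H,1/\varepsilon)$ samples suffice to estimate $V^\pi$ within $\varepsilon/2$ for all $\pi\in\Pi$, with probability at least $19/20$.

The evaluation stage again grows a pool until every policy is certified. Its certificates combine value functions, and it checks them by repeated rollouts from the same state. Both lemmas are proved in Appendix C.

## 7 Discussion

The exponents in Table 1 are tight, but several issues remain.

- *Dependence on coverage.* The constants in Theorems 1 and 3(a) are exponential in $C$ because Lemma 2 uses a packing. We do not know whether the exponent $2/3$ is compatible with polynomial dependence on $C$ and $A$ for all pushforward coverable MDPs.
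- *Known reset densities.* In Theorem 2, the reset distribution varies with the instance. The theorem does not apply to a learner that can evaluate $\mu_h(x)$.
- *Computation.* Our algorithms enumerate policies and certificates. The results concern samples only.

## A Additional Related Works

**Agnostic Policy Learning.** Earlier work seeks bounds that do not involve $N$. These depend on $A^H$ [KMN99], exponentially on the rank of a time-homogeneous kernel [SDM+21], or on combinatorial parameters of $\Pi$ [JLR+23, LLS+26]. For realizable classes with $\mu$-resets and bounded pushforward concentrability, Li [Li26] obtains the rate $\exp(\Theta(\sqrt H))$. To our knowledge, no bound sublinear in $N$ and polynomial in $H$ has been published for arbitrary policy classes under online access and Assumption 1.

**Block MDPs without Function Approximation.** The papers [JLPY23, VSWS25] study the dependence on the number of observations. Their algorithms recover the decoder, using at least linearly many transitions. Dann et al. [DJK+18, Appendix C.1] use two-sample tests to recognize latent states. They assume deterministic latent dynamics and suitable function classes.

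**Sources of Techniques.** Growing a basis from counterexamples goes back to [Ang87]. Linear combinations of histories are used to learn low-rank sequence models in [KKMZ23, LM25]. Reusing uniformly random actions is due to [KMN99]. Lemma 3 resembles chaining, except that the dynamics restore compactness between successive scales. Lemma 5 uses a determinant potential as in [APS11]. Lemma 6 adapts the Poissonized calculation of [DK16, DGK+21], and the offline lower bound is an instance of information percolation [PW20].

## B Proof of Lower Bounds

All asymptotics are as $N\to\infty$. Each proof draws a random instance. Instances that violate the stated conditions have probability $o(1)$ and are discarded at the end.

### B.1 Lower Bound Preliminaries

Fix $\lambda,p\in(0,1/100]$ and $q\in(0,1/2]$, and put $\kappa=p\lambda$. Label $N$ observations independently, and define three weight functions as follows.

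| Label | Probability | $w_1$ | $w_2$ | $w_0$ |
|---|---|---|---|---|
| mask | $\kappa$ | $2$ | $2$ | $2$ |
| 1 | $(1-\kappa)q$ | $\lambda/q$ | $0$ | $\lambda$ |
| 2 | $(1-\kappa)(1-q)$ | $0$ | $\lambda/(1-q)$ | $\lambda$ |

Let $P_i=w_i/\|w_i\|_1$, defined arbitrarily if $w_i=0$. A labeling is *typical* if each label count is within a factor $1\pm0.1$ of its mean. For typical labelings,
$$\|w_i\|_1\ge0.8\lambda N,\qquad P_i(\text{mask})\le3p. \tag{5}$$
In both applications all three means are $N^{\Omega(1)}$, so atypical labelings have probability $\exp(-N^{\Omega(1)})$.

A *draw* from $P_i$ is a pair $(x,f)$ with $x\sim P_i$. The flag $f$ is a fresh fair bit if $x$ is a mask observation, and is zero otherwise. A *tape of rate $r$* from $P_i$ consists of $\mathrm{Poi}(r\|w_i\|_1)$ independent draws.

Let $\mathbb T$ be the joint law of a rate-$r$ tape from $P_1$ and a rate-one tape from $P_2$, averaged over their common labeling. Define $\mathbb T_0$ in the same way, with both tapes drawn from $P_0$.

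**Lemma 6 (Masking).** If $q\le r\le1$ and $r\lambda^2\le q^2$, then
$$\mathrm{KL}(\mathbb T\,\|\,\mathbb T_0)\le1200\,(r/q)^2\,N\lambda^3/p .$$

*Proof.* Put $L=r/q\ge1$. Given the count of each pair $(x,f)$, the tapes are uniformly ordered under both laws. Counts are independent across $x$. It therefore suffices to bound the $\chi^2$-divergence for one $x$ and multiply by $N$.

The mask contributes equally to both laws. They differ only on outcomes with no flagged draw. Write such an outcome as $(u,v)$, the counts on the two tapes. The difference in probability is $(1-\kappa)(a-b)(u,v)$, where
$$a=q\,\mathrm{Poi}(L\lambda)\otimes\delta_0+(1-q)\,\delta_0\otimes\mathrm{Poi}\big(\tfrac{\lambda}{1-q}\big),\qquad b=\mathrm{Poi}(r\lambda)\otimes\mathrm{Poi}(\lambda).$$

*Outcomes with $u+v\le1$.* The null probability is at least $\frac12(r\lambda)^u\lambda^v$. First-order terms in $a-b$ cancel. Using $0\le e^{-s}-1+s\le s^2/2$ and $|e^{-s}-e^{-s'}|\le|s-s'|$ gives
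$$|a-b|(0,0)\le2L\lambda^2,\qquad |a-b|(1,0)\le Lr\lambda^2,\qquad |a-b|(0,1)\le\lambda^2 .$$
These outcomes contribute at most $12L^2\lambda^3$.

*Outcomes with $u+v\ge2$.* The mask alone gives null probability at least $\kappa e^{-4}r^u/(u!v!)$. Use $(a-b)^2\le a^2+b^2$, and $\sum_{i\ge2}s^i/i!\le s^2$ for $0\le s\le1$. Since $L^2\lambda^2/r\le1$, the contribution is at most
$$\frac{e^4}{\kappa}\Big[q^2\big(L^2\lambda^2/r\big)^2+(4\lambda^2)^2+(2\lambda^2)^2\Big]\le\frac{21e^4L^2\lambda^3}{p}.$$
Adding the two contributions proves the lemma. ∎

### B.2 Proof of Theorem 2

**Lower Bound Construction.** Set
$$H=\lceil3\log N\rceil+1,\quad M=\Big\lfloor\frac{D}{H\log8}\Big\rfloor,\quad \lambda=\frac{(M/N)^{1/3}}{H^2},\quad p=H^{-2},\quad n=\Big\lfloor\frac{\lambda N}4\Big\rfloor .$$
For large $N$, we have $M\ge\log^2N$ and $n\ge N^{2/3}D^{1/3}/\log^3N$.

Layer 1 has one observation. Label each later layer independently as in B.1, with $q=1/2$, and rename labels 1 and 2 as $+$ and $-$. Divide each such layer into $M$ known cells of nearly equal size. Independently give each cell a uniformly random *correct action* among eight. Let $\theta(x)$ be the correct action at $x$. The class $\Pi$ consists of the deterministic policies that are constant on cells, so $\log|\Pi|\le D$.

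The *outgoing sign* of $(x,a)$ is the label of $x$ if $x$ is not a mask observation and $a=\theta(x)$. Otherwise it is uniform. At layer 1 it is always $+$. An outgoing sign $s$ leads to an observation from $P_s$ in the next layer. At layer $H$, it gives reward $\mathbb 1\{s=+\}$. All other rewards are zero.

Let $\mu_h=(P_++P_-)/2$ for $h\ge2$, so $C=2$. The latent states are the mask and the 16 pairs (sign, correct action). By (5), the policy $\theta$ has value at least $1-3pH=1-o(1)$.

**Breakthroughs.** Fix a learner using $n$ episodes. Before an observation in a layer $h\ge2$ is drawn, the learner's history determines a rule $\pi(\cdot\mid x)$ for acting on it. The *agreement* of this rule is $N^{-1}\sum_x\pi(\theta(x)\mid x)$. A *breakthrough* occurs if some such rule, or the output policy at layer $H$, has agreement at least $1/4$.

For typical labels, $P_\pm$ gives each non-mask observation probability at most $2.5/N$. Consider a rule of agreement below $1/4$. It meets a non-mask observation and acts correctly with probability at most $5/8$. It acts correctly with probability at most $5/8+3p\le2/3$. In particular, without a breakthrough the output has value at most $\frac12+\frac12\cdot\frac58=\frac{13}{16}$, which is not $1/8$-optimal.

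It remains to show that a breakthrough has probability $o(1)$.

**Simulation by Tapes.** Give each layer infinite sequences of draws from $P_+$ and $P_-$. A reset episode begins with a fresh uniform sign. On entering a layer with sign $s$, read the next draw $(x,f)$ from sequence $s$ and show $x$. The outgoing sign is $s(-1)^f$ if the action is correct, and is fresh and uniform otherwise. This reproduces the MDP exactly.

Call an online episode *perfect* if its actions in layers $2,\dots,H$ are all correct. In the *modified experiment*, a perfect episode ends with a fresh uniform sign. The *null experiment* is the modified experiment with both sequences in each layer drawn from $P_0$.

**The Null Experiment.** Given the labels, the two sequences in a layer have the same law. They may be merged into one, after which draws do not depend on signs. Every episode contains a fresh uniform sign. The last such sign makes the reward a fair bit, independent of $\theta$, the observations and the past.

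The learner's view is thus independent of $\theta$. Given that view, the agreement of a rule is a sum of independent cell contributions with total mean $1/8$. Their ranges sum to one and are each at most $2/M$. By Hoeffding's inequality, a breakthrough has probability at most
$$(nH+1)\,e^{-M/64}\le e^{-M/100}.$$

**The Modified Experiment.** Cut each sequence to a tape of rate one. By (5), all tapes have at least $n$ entries with probability $1-o(1)$. Let $E$ be the event that they do and that a breakthrough occurs.

In both experiments, $E$ is the same function of the tapes and of independent randomness, which includes $\theta$. By Lemma 6, the total divergence between the tapes is at most $4800M/H^3$. Data processing gives $\mathbb P(E)\log(1/\mathbb P_0(E))\le\mathrm{KL}+\log2$, and so
$$\mathbb P(E)\le\frac{4800M/H^3+\log2}{M/100}=o(1).$$

Finally, for typical labels, the probability of a perfect episode without a breakthrough is at most $n(2/3)^{H-1}=o(1)$. The true and modified experiments agree unless a perfect episode occurs. A breakthrough therefore has probability $o(1)$ in the true MDP. ∎

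### B.3 Proof of Theorem 4

**Lower Bound Construction.** Set
$$H=\lceil\tfrac23\log_2N\rceil,\quad \lambda=N^{-1/3}H^{-4},\quad p=H^{-2},\quad q_h=2^{1-h},\quad n=\lfloor N^{2/3}/H^5\rfloor .$$
Layer 1 has one observation, which is *good*. Label each layer $h\ge2$ independently as in B.1, with $q=q_h$, and call label 1 good.

Draw $\theta\in\{0,1\}^H$ uniformly. A query $(x,a)$ at layer $h$ is a *hit* if $x$ is good and $a=\theta_h$. A hit leads to $P_1$ in the next layer, and every other query leads to $P_2$. Thus $C=2$. The only nonzero reward is one, for a hit at layer $H$.

Let $\Pi$ consist of the $2^H$ fixed action sequences. The sequence $\theta$ is optimal and has value at least $1-3pH=1-o(1)$.

Take a learner using at most $N^{2/3}/\log^7N$ samples. Append one episode of its output policy. The resulting procedure makes at most $n$ transition queries. We show that it sees a reward with probability $o(1)$, so its output has expected value $o(1)$.

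**Coupling.** Let $r_h=\min\{1,H^3q_h\}$. Since $q_h\ge N^{-2/3}$, Lemma 6 applies with $r=r_h$ and gives divergence $O(H^{-4})$. By (5) and Poisson concentration, the two tapes have at least $\lfloor r_hn\rfloor$ and $n$ entries, except with probability $e^{-\Omega(H)}$. For the first tape, note that its mean length is at least $0.8Hr_hn$, and that nothing is required when $r_hn<1$.

By Pinsker's inequality we can construct the following objects, independently across layers and of $\theta$:

- the labels of layer $h$, with infinite *real* sequences from $P_1$ and $P_2$;
- an auxiliary labeling, with two infinite *null* sequences from its $P_0$.

They are coupled so that, with probability $1-O(H^{-2})$, the first sequences agree on $\lfloor r_hn\rfloor$ entries and the second sequences agree on $n$ entries.

Define experiments $W_1,\dots,W_H$ on this space, with shared learner randomness and all rewards zero. Hits are always defined by the real labels and $\theta$. A hit reads the next layer's first sequence, and other queries read its second. Experiment $W_j$ uses real sequences in layers up to $j$ and null sequences in later layers.

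**What $W_j$ Reveals.** If $j<H$, the two null sequences of layer $H$ can be merged into one without changing the joint law of the transcript, $\theta$ and the earlier layers. After merging, hits at layer $H-1$ have no effect, so that layer's real labels are unused. Repeat this argument down to layer $j+1$.

It follows that in $W_j$, the suffix $(\theta_j,\dots,\theta_H)$ is independent of the transcript and the layer-$j$ labels taken together. Moreover, the likelihood of the transcript depends on those labels only through their counts and the labels of observations returned as answers.

Condition on the transcript, these counts and these labels. The remaining labels are exchangeable. For $j\ge2$, an observation that was never returned is therefore good with conditional probability at most $G_j/(N-n)$, where $G_j$ is the number of good observations. Note that $\mathbb EG_j\le q_jN$.

**Counting Hits.** In a completed transcript, the *parent* of a query $(x,a)$ is the first query that returned $x$, at any time. Following parents leads to a *root* query, whose observation was never returned.

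For $j\le h$, let $Z_{j,h}$ count the layer-$h$ queries in $W_j$ with two properties: the root is at a good observation of layer $j$, and the actions from the root to the query are $\theta_j,\dots,\theta_h$. Ancestry is determined by the transcript, so the preceding facts give
$$\mathbb EZ_{j,h}\le n\cdot2q_j\cdot2^{-(h-j+1)}=2n2^{-h}.$$
This includes $j=1$, where $q_1=1$. By Markov's inequality and a union bound, with probability $1-O(1/H)$ all labelings are typical, all couplings succeed, and
$$\sum_{j\le h}Z_{j,h}\le H^32^{-h}n\qquad\text{for every }h. \tag{6}$$

Work on this event, and suppose that $W_1,\dots,W_h$ have the same transcript. In $W_h$, a good observation in a layer up to $h$ can only be returned by a hit. Every ancestor of a layer-$h$ hit is thus a hit. So each layer-$h$ hit is counted by some $Z_{j,h}$.

For $h<H$, (6) now bounds the number of these hits by $\min\{n,H^32^{-h}n\}=r_{h+1}n$. Only coupled entries are read at layer $h+1$, and hence $W_{h+1}$ has the same transcript too.

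By induction we reach $h=H$, where (6) allows at most $H^32^{-H}n\le H^{-2}<1$ hits. The true interaction then coincides with $W_H$ and contains no reward. ∎

### B.4 Proof of Proposition 5

**(a)** Run value iteration on the empirical MDP with $n$ tuples per layer, giving unseen pairs value zero. The next-layer value estimate is independent of the current layer's data. By Chernoff and Hoeffding bounds, with high probability each backup has error $\widetilde O(H\sqrt{A/(n\mu_h(x))})$.

Every policy has $d_h^\pi\le C\mu_h$. By Cauchy–Schwarz, its expected error per layer is $\widetilde O(HC\sqrt{AN/n})$. The greedy policy loses at most $2H$ times this quantity.

**(b)** Let $H=\lceil\log N\rceil+2$ and $n=\lfloor N/100\rfloor$. Give the observations in layers $2,\dots,H$ independent uniform signs $\phi$, and draw another uniform sign $\theta$.

From the single initial state, action $a\in\{\pm1\}$ leads to a uniform observation of sign $\theta a$. Later transitions lead to a uniform observation of the current sign, whatever the action. The reward is $\mathbb 1\{\phi(x_H)=+\}$. A policy's value is its probability of playing $\theta$ first. Let $\Pi$ contain one policy for each first action.

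Let $\mu_H$ be uniform. For $2\le h<H$, let $\mu_h(x)$ be proportional to the number of next-layer observations of sign $\phi(x)$. An offline pair $(x,x')$ is then uniform among pairs of equal sign. If all sign counts lie in $[0.45N,0.55N]$, Assumption 1 holds with $C=3$.

Between each two consecutive layers in $2,\dots,H$, draw $3n$ independent uniform edges. Keep the first $n$ whose endpoints have equal sign. This generates the data for these layers with probability $1-o(1)$. The graph of all drawn edges is independent of $(\phi,\theta)$. The expected number of its simple paths with $H-2$ edges starting in layer 2 is at most
$$N(2N)^{H-2}(3n/N^2)^{H-2}\le N(0.06)^{\log N}=o(1).$$

So with probability $1-o(1)$, no component meets both layers 2 and $H$. For such a graph, flip $\theta$ and all signs in the components meeting layer 2. This preserves the prior, the values $\theta\phi$ on layer 2, the signs in layer $H$, and the product of signs along every edge. It therefore preserves the law of the data. Any learner succeeds with probability at most $1/2+o(1)$.

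**(c)** Use one decision on $\lfloor D\rfloor$ equally likely observations, each with an independent uniform rewarding action in $\{0,1\}$. Let $\Pi$ contain all deterministic rules. After $D/8$ samples, at least three quarters of the bits are unseen. By Hoeffding's inequality, the output has value at most $3/4$ with probability tending to one as $D$ grows. The optimum is one. ∎

## C Proof of Upper Bounds

Adding unused states lets us assume that $\Lambda$ exceeds any needed constant depending on $\zeta,A,C$. Every application of Lemma 1 below has $m\le\Lambda^{16}$. By (3),
$$2\eta\le1/(Nm). \tag{7}$$

### C.1 Proof of Theorem 1

**Sampling.** Each term of (4) is the layer-$(h+1)$ occupancy of a known policy $\pi'$ that follows a pool member before layer $h-k$. Assign different datasets of the appropriate pool members to different terms. There are at most $2^{k+1}$ terms.

Accept an episode with probability $\prod_j\pi'(a_j\mid x_j)$, where the product runs over its uniform steps. Accepted episodes are independent and have the law of $\pi'$ through step $h$. The overall acceptance probability is at least $A^{-k-1}$. To draw from $p_+$ or $p_-$, choose one of its terms uniformly and use that term's next accepted episode. Estimate each term of $\langle g_h,R(\cdot,\pi)\rangle$ in the same way, by averaging $m$ accepted rewards.

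A splice is specified by at most $k+1$ indices. For fixed $\pi$ and $h$, there are at most $(2(T+1)^{k+1}+1)^{2^k}$ candidates. Choose
$$\iota=D+\Theta\big(2^kk\log(T+1)\big),\qquad n=\Theta(A^{k+1}m),$$
with $m$ from Lemma 1 and sufficiently large constants. Each round uses fresh data. A union bound over rounds, policies, layers and candidates shows that, with probability at least $9/10$:

- every required term has $m$ accepted episodes;
- every test meets the guarantee of Lemma 1;
- every reward average is within $\gamma$ of its mean.

Assume this event.

**Accuracy.** If $\pi$ is certified, then (4) gives $\|g_hP^\pi-g_{h+1}\|_1\le2^k\gamma$ for every $h<H$. By (1) and the reward estimates,
$$|\widehat V^\pi-V^\pi|\le2H2^k\gamma=\varepsilon/2 .$$

**Termination.** Let $\pi_1,\pi_2,\dots$ be the pool in order of insertion. For each $h>k+1$, apply Lemma 3 with $j=h-k$ and $\sigma_t=d_j^{\pi_t}\le C\mu_j$. At most $HkJ$ indices are exceptional for some $h$.

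Suppose $t\ge2$ is not among them. For every $h>k+1$, Lemma 3 gives a signed sum $g_h$ with $\|g_h-d_h^{\pi_t}\|_1\le\eta$. Its terms are splices for $\pi_t$ from the pool $\pi_1,\dots,\pi_{t-1}$. Its total mass is an integer within $\eta<1$ of one, so it is a candidate. For $h\le k+1$, the policy $\pi_t$ is itself a splice, and we take $g_h=d_h^{\pi_t}$.

Since $P^{\pi_t}$ does not increase $\ell_1$ norms, $\|g_hP^{\pi_t}-g_{h+1}\|_1\le2\eta$. By (7), all these tests accept. Then $\pi_t$ was certified, contradicting its insertion. At most $HkJ$ policies are therefore added, and the algorithm returns within $T$ rounds.

**Sample Complexity Bound.** We have $\iota\le D\Lambda^{O(\xi)}$ and $D\le N^{2/3}D^{1/3}$. Hence
$$m\le H^2\varepsilon^{-2}\Lambda^{O(\xi)}N^{2/3}D^{1/3}\le\Lambda^{16}.$$
The number of episodes is at most $T^2H2^{k+1}n\le H^5\varepsilon^{-2}\Lambda^{O(\xi)}N^{2/3}D^{1/3}$. The choice of $\xi$ completes the proof. ∎

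### C.2 Proof of Lemma 4

**Construction.** For $h\le k+1$, let $\nu_h$ be the occupancy of the uniform policy. Then $d_h^\pi\le A^k\nu_h\le B\nu_h$.

Treat the later layers in increasing order. Put $j=h-k-1$. A *seed* is a pair $z=(x,a)$ with $x\sim\nu_j$ and $a$ uniform. Let $F_z$ be the law of $x_h$ after playing $z$ and then taking $k$ uniform actions. The local simulator can sample from $F_z$.

Keep a list $Z$, initially empty. For each fresh seed $z$, consider every signed sum $g$ of fewer than $2^k$ distributions $F_{z'}$, $z'\in Z$, with total mass one. Write $F_z-g=b(p_+-p_-)$ as in (4), and apply Lemma 1 with distance $\gamma$. Add $z$ to $Z$ if no test accepts.

Stop when $u=\lceil\gamma^{-1}\log(100HkJ)\rceil$ consecutive seeds have not been added. Abort if $|Z|$ exceeds $kJ$. Let $\nu_h$ be the uniform mixture of $F_z$ over $z\in Z$.

**Cost.** At most $H(kJ+1)u$ seeds are examined over all layers. For each seed, draw $2^k$ lists of $m$ samples from each of the at most $kJ+1$ distributions involved, and reuse them across its tests. There are at most $(2kJ+1)^{2^k}$ tests per seed.

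A choice $\iota=\Lambda^{O(\xi)}$ thus makes all tests correct with probability $99/100$. It gives $m\le\gamma^{-2}N^{2/3}\Lambda^{O(\xi)}\le\Lambda^{16}$, and the total cost is as claimed.

Apply Lemma 3 to the added seeds, with $\sigma_t=P(\cdot\mid z_t)$ and every $\pi_t$ uniform. By (7), every added seed is exceptional. So $|Z|\le kJ$, and the procedure does not abort.

**Coverage.** Call $z$ *covered* by a list with mixture $\nu$ if
$$\|(F_z-2^kkJ\nu)_+\|_1\le2^k\gamma .$$
Every tested $g$ satisfies $g\le2^kkJ\nu$, so a seed that is not added is covered. If the uncovered seeds of a list have probability above $\gamma$, the next $u$ seeds miss them with probability at most $e^{-\gamma u}$. Except with probability $1/100$, every final list therefore leaves at most a $\gamma$ fraction of seeds uncovered.

Let $\beta_h=\sup_\pi\|(d_h^\pi-B\nu_h)_+\|_1$. Any policy visits an uncovered pair at layer $j$ with probability at most $\beta_j+AB\gamma$. From a covered pair $z$, its law at layer $h$ is at most $A^kF_z$ pointwise. The excess of this law over $B\nu_h$ is at most $(2A)^k\gamma\le B\gamma$.

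The excess is convex and at most one, so $\beta_h\le\beta_j+2AB\gamma$. Induction gives $\beta_h\le2HAB\gamma=\beta$. ∎

### C.3 Proof of Lemma 5

**Certificates.** Add a dummy pair $z_0$ at layer zero with $P(\cdot\mid z_0)=d_1$. Let $\omega_0=\delta_{z_0}$, and let $\omega_h=\nu_h\times\mathrm{Unif}$ for $1\le h<H$. Keep a pool $\pi_1,\dots,\pi_t$, starting from one arbitrary policy. For coefficients with $\sum_i\alpha_i=1$ and $\|\alpha\|_1\le3K$, define
$$\Delta^{\pi,\alpha}(z)=\sum_i\alpha_i\,\mathbb E_{x'\sim P(\cdot\mid z)}\big[Q^{\pi_i}(x',\pi)-V^{\pi_i}(x')\big].$$
Then $|\Delta^{\pi,\alpha}|\le3K$. With $z_h=(x_h,a_h)$, the performance difference lemma [KL02] gives
$$V^\pi-\sum_i\alpha_iV^{\pi_i}=\sum_{h=0}^{H-1}\mathbb E^\pi\,\Delta^{\pi,\alpha}(z_h). \tag{8}$$

In each round, estimate $\mathbb E_{\omega_h}|\Delta^{\pi,\alpha}|$ within $\tau$ for all $\pi,\alpha,h$. Certify $\pi$ if some $\alpha$ makes all its estimates at most $(A+2)\tau$. Add an uncertified policy to the pool, and stop when none remains. Run at most $K$ rounds.

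**Estimation.** Draw $n$ fresh pairs $z\sim\omega_h$. For each pair and each $i$, repeat the following $n'$ times: draw $x'\sim P(\cdot\mid z)$, play a uniform action $a'$, and then follow $\pi_i$. If $Y$ is the return from $x'$, then
$$A\big(\pi(a'\mid x')-\pi_i(a'\mid x')\big)Y\in[-A,A]$$
is unbiased for the $i$-th expectation in $\Delta^{\pi,\alpha}(z)$.

For $n'=\lceil(6KA/\tau)^2\rceil$, the resulting estimate satisfies $\mathbb E|\widehat\Delta-\Delta|\le\tau/2$. The $n$ values of $|\widehat\Delta|$ are independent, at most $3KA$, and $A$-Lipschitz in $\alpha$ under $\ell_1$. Apply Hoeffding's inequality, with a union bound over $\Pi$, rounds, layers and a net of coefficients. Their averages are all accurate to $\tau$, with probability $99/100$, for
$$n=O\big(K^2A^2\tau^{-2}\,(D+K\log(KAH/\tau))\big).$$
The total cost is linear in $D$, because $n'$ does not depend on $D$.

**Accuracy.** A certified policy has $\mathbb E_{\omega_h}|\Delta^{\pi,\alpha}|\le(A+3)\tau\le3A\tau$. By the cover property, (8) is at most $H(3A^2B\tau+3K\beta)=\varepsilon/4$ in absolute value. Estimate each $V^{\pi_i}$ within $\varepsilon/(12K)$ by Monte Carlo, with total failure probability $1/100$. The $\alpha$-combination of these estimates is within $\varepsilon/2$ of $V^\pi$.

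**Termination.** Let $G^\pi(z)=\mathbb E_{x'\sim P(\cdot\mid z)}V^\pi(x')$, with $G^\pi=0$ at layer $H$. Let $\omega_0'=\omega_0$. For $h\ge1$, let $\omega_h'$ be the law of a successor of $\omega_{h-1}$ paired with a uniform action. View $G^\pi$ as an element of $\mathcal H=\bigoplus_{h=0}^{H-1}L^2(\omega_h+\omega'_h)$.

Put $E=\sum_i\alpha_iG^{\pi_i}-G^\pi$. The coefficients sum to one, so rewards cancel and
$$\Delta^{\pi,\alpha}(z)=\mathbb E_{x'\sim P(\cdot\mid z)}E(x',\pi)-E(z).$$
If $\|E\|_{\mathcal H}\le\tau$, then $\mathbb E_{\omega_h}|\Delta^{\pi,\alpha}|\le(A+1)\tau$ for every $h$, and $\pi$ is certified.

Let $y_t=G^{\pi_t}-G^{\pi_1}$. Every added policy must satisfy
$$\min_c\Big\{\tau^{-2}\Big\|y_t-\sum_{2\le s<t}c_sy_s\Big\|_{\mathcal H}^2+\|c\|_2^2\Big\}>1. \tag{9}$$
Otherwise, taking $\alpha_s=c_s$ and $\alpha_1=1-\sum_sc_s$ would certify it, since $\|\alpha\|_1\le1+2\sqrt K\le3K$.

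Suppose $u$ policies have been added, and let $\mathbf Y$ have their vectors $y_t$ as columns. The matrix $I+\mathbf Y^*\mathbf Y/\tau^2$ is the Gram matrix of the vectors $(y_t/\tau,\mathbf e_t)$, where the $\mathbf e_t$ are orthonormal. By (9) and Gram–Schmidt, its determinant exceeds $2^u$.

As in Lemma 2, the map $V\mapsto G$ from $\bigoplus_hL^2(\mu_h)$ to $\mathcal H$ has squared Hilbert–Schmidt norm at most $2CH$. Each $V^{\pi_t}-V^{\pi_1}$ has squared norm at most $H$. The singular values of $\mathbf Y$ therefore sum to at most $\sqrt{2CH\cdot Hu}$. Using $\log(1+s^2)\le s$ gives
$$u\log2<\sqrt{2CH^2u}\,/\,\tau .$$
Thus $u<5CH^2/\tau^2$, and the procedure stops within $K$ rounds. ∎

### C.4 Proof of Theorem 3

For (b), the reset distributions form a $(C,0)$-cover. Apply Lemma 5 with $B=C$.

For (a), take $B=(2A)^kkJ\le\Lambda^{O(\xi)}$, and take $\beta$ from Lemma 5. Then
$$2HAB/\beta\le H^6\varepsilon^{-3}\Lambda^{O(\xi)}\le\Lambda^7,$$
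so Lemma 4 applies. Run its exploration procedure and then the evaluation procedure of Lemma 5. Together they succeed with probability at least $9/10$ and use $\mathrm{poly}(H/\varepsilon)\,\Lambda^{O(\xi)}(N^{2/3}+D)$ samples. The choice of $\xi$ gives the stated bound. ∎
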